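# A Column-wise Rescaling von Neumann Algorithm without Cuts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Roos and Terlaky gave a column-wise rescaling von Neumann algorithm that solves $Ax=0,\ 0\neq x\ge 0$, or shows it to be infeasible, in $O(n^5L)$ arithmetic operations. Here $A$ is an integer matrix with $n$ columns and binary size $L$. We obtain a simpler proof of this result, with the bound $O(n^4L)$, by changing the rescaling rule and the test that triggers it. All columns are rescaled at once by the row-space component of the von Neumann iterate. No cut has to be found or justified, and one von Neumann step per rescaling suffices. For completeness, we also verify the $O(n^5L)$ bound for the original rule, after one correction to its listing.

## 1 Introduction

Let $A$ be an integer $m\times n$ matrix of rank $m$ with columns $a_1,\dots,a_n$, and let $e$ be the vector of ones. The von Neumann problem asks for a solution of

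$$Ax=0,\quad e^Tx=1,\quad x\ge 0. \tag{1}$$

Up to normalization, this is the problem

$$Ax=0,\quad 0\neq x\ge 0. \tag{2}$$

Von Neumann's algorithm for (1), analyzed by Dantzig [3], has very cheap iterations but is not polynomial. Chubanov [1] obtained a polynomial method by applying such iterations to a projection matrix and rescaling the columns of $A$ from time to time. Following this approach, Li, Roos and Terlaky [7, Theorem 5.1] solve (2), or give evidence of its infeasibility, in $O(n^5\log\tau^{-1})=O(n^5L)$ arithmetic operations. The number $\tau$ is a lower bound on the positive coordinates of basic solutions.

In [1, 7, 11] each rescaling is justified by a *cut*, which says that a particular coordinate is at most $\frac12$ in every solution in the unit cube. The shortest analysis of this kind known to us is that of Peña and Soheili [9, 10]. It shows that the cut is valid, and that the iteration drives the residual down to order $n^{-3/2}$, where a cut must appear. This takes $O(n^3)$ von Neumann steps per rescaling and leads to $O(n^5L)$. The better bound $O(n^4L)$ of [1, 11] needs, in addition, an amortized analysis across rescalings; see the account in [8].

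We keep the von Neumann update, the column-wise rescaling and the removal of columns, and we dispense with cuts. Column $j$ is divided by a number of the form $c_j=1+a_j^Ty$. Every solution of (1) supported on the remaining columns then satisfies $\sum_j c_jx_j=1$, so the validity of the rescaling is an identity. Progress is measured by $\prod_j c_j$, and one von Neumann step yields a rescaling that increases this product by a constant factor. The proof needs no cut lemma, no convergence rate and no amortization, and it gives $O(n^4\log\tau^{-1})=O(n^4L)$. The exact line search of [7] may be used instead, at the price of one more estimate.

The bound $O(n^4L)$ is not new, and the ingredients have precedents. The framework is Chubanov's, and the averaged pivots are due to Roos [11]. Hoberg and Rothvoss [5] and Dadush, Végh and Zambelli [2] build a rescaling from the whole iterate, although they multiply $A$ from the left. The logarithmic potential and its estimate go back to Karmarkar [6]. Indeed, our rescaling is an ascent step for the logarithmic barrier of $e+A^Ty>0$, akin to Dikin's affine scaling [4]. What we contribute is the observation that the von Neumann procedure supplies such a step long before it supplies a cut.

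Section 2 fixes notation and the number $\tau$. Section 3 treats the von Neumann procedure, Section 4 the rescaling, and Section 5 the main theorem. The simplification depends on the change of rescaling rule. Section 6 therefore treats the algorithm printed in [7] separately, by the usual argument.

## 2 Preliminaries

Norms are Euclidean, and $\Delta=\{u\ge0: e^Tu=1\}$ is the unit simplex of the appropriate dimension. Given a matrix $B$, let $P$ be the orthogonal projection onto its null space. No rank assumption on $B$ is needed. Each $u\in\Delta$ splits into the orthogonal components

$$z=Pu,\qquad v=u-z,$$

where $v$ lies in the row space of $B$. Both components have norm at most $\|u\|\le1$.

As in [7], we count arithmetic operations and comparisons, not bit operations. Throughout, $\tau\in(0,\frac12]$ is a given number with the following property.

> **(T)** If (1) is feasible, then it has a solution whose positive coordinates are all at least $\tau$.

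Let $L=\sum_{i,j}\bigl(1+\lceil\log_2(1+|a_{ij}|)\rceil\bigr)$ be the binary size of $A$. The next lemma is classical.

**Lemma 1.** *The number $\tau=2^{-L}$ has property (T).*

*Proof.* Let $x$ be a solution of (1) with minimal support $S$. The columns $\binom{a_j}{1}$, $j\in S$, are linearly independent. Otherwise we could move $x$ along a dependence, which has a negative entry, until a coordinate vanished. So $x_S$ solves a square subsystem of the equations in (1) with a nonsingular integer matrix $M$. By Cramer's rule, $x_j\ge1/|\det M|$ for $j\in S$. Finally,

$$|\det M|\le\prod_j\Bigl(1+\sum_i|a_{ij}|\Bigr)\le\prod_{i,j}(1+|a_{ij}|)\le2^L.\qquad\square$$

## 3 The von Neumann procedure

### 3.1 The procedure

Let $B$ have $r\le n$ columns. For a nonempty index set $K$, let $e_K$ be the average of the unit vectors $e_k$, $k\in K$. The update in Algorithm 1 is the one used in [7]. The stopping test in line 2 is different.

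**Algorithm 1** (von Neumann procedure for $B$)

1. Set $u=e/r$ and $z=Pu$.
2. **While** $e^Tz>\frac12$:
   - If $z>0$, **return** $z$.
   - Choose $K$ with $e_K^Tz\le0$, and set $p=Pe_K$.
   - Set $u=\alpha u+(1-\alpha)e_K$ and $z=\alpha z+(1-\alpha)p$.
3. **Return** $v=u-z$.

The procedure maintains $u\in\Delta$ and $z=Pu$. Hence it returns either a positive vector $z$ with $Bz=0$, or a vector $v$ with

$$v=B^T\eta\ \text{ for some }\eta,\qquad \|v\|\le1,\qquad e^Tv\ge\tfrac12. \tag{3}$$

### 3.2 Complexity of the procedure

We allow two rules for $\alpha$. The *fixed step* is $\alpha=\frac12$. The *line search*, used in [7], takes the $\alpha\in[0,1]$ that minimizes the norm of the new $z$, namely $\alpha=p^T(p-z)/\|p-z\|^2$. Either part of the next lemma is enough for the main theorem.

**Lemma 2.** *Algorithm 1 makes*

*(a) at most one update with the fixed step;*

*(b) fewer than $4n$ updates with the line search.*

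*Proof.* (a) At the start $Pe=rz$, so $e^Tp=(Pe)^Te_K=r\,z^Te_K\le0$. Also $e^Tz\le\|e\|\,\|u\|=1$. Thus $e^T(z+p)/2\le\frac12$, and the loop ends.

(b) We recall Dantzig's estimate [3]: from any starting point in $\Delta$,

$$\|z\|^2\le\frac1{t+1}\quad\text{after $t$ updates}. \tag{4}$$

This holds for $t=0$. Before update $t\ge1$ we have $\|z\|^2\le1/t$ by induction, $\|p\|\le1$, and $p^Tz=e_K^Tz\le0$. So the new squared norm is at most

$$\Bigl\|\frac{tz+p}{t+1}\Bigr\|^2\le\frac{t+1}{(t+1)^2}.$$

After $4n-1$ updates, (4) gives $e^Tz\le\sqrt n\,\|z\|\le\frac12$. $\square$

## 4 The column-wise rescaling von Neumann algorithm

### 4.1 The algorithm

The algorithm keeps a set $J$ of remaining columns and a divisor $c_j$ for each column. A removed column retains its last divisor. The vector $y$ serves only as evidence of infeasibility.

**Algorithm 2** (column-wise rescaling von Neumann algorithm)

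1. Set $J=\{1,\dots,n\}$, $c=e$ and $y=0$.
2. **While** $J\ne\emptyset$:
   - Run Algorithm 1 for the matrix $B$ with columns $a_j/c_j$, $j\in J$.
   - If it returns $z>0$, **stop** and output $x$, where $x_j=z_j/c_j$ for $j\in J$ and $x_j=0$ otherwise.
   - *Rescale.* Otherwise it returns $v=B^T\eta$. Set $c_j=c_j(1+v_j/4)$ for $j\in J$, and $y=y+\eta/4$.
   - *Remove.* Delete from $J$ every $j$ with $c_j>1/\tau$.
3. Report that (2) is infeasible.

### 4.2 Rescaling

Put $\Phi=\sum_{j=1}^n\ln c_j$.

**Lemma 3.** *Throughout Algorithm 2 we have $c>0$, and $c_j=1+a_j^Ty$ for all $j\in J$. Each rescaling increases $\Phi$ by at least $\frac1{16}$.*

*Proof.* By (3), $|v_j|\le1$, so $c$ stays positive. A rescaling adds $c_jv_j/4=a_j^T\eta/4$ to $c_j$, which preserves the identity. Since $\ln(1+s)\ge s-s^2$ for $s\ge-\frac12$, the increase in $\Phi$ is

$$\sum_{j\in J}\ln\Bigl(1+\frac{v_j}4\Bigr)\ge\frac{e^Tv}4-\frac{\|v\|^2}{16}\ge\frac18-\frac1{16}.\qquad\square$$

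## 5 Complexity

**Theorem 5.1.** *Let $\tau\in(0,\frac12]$ have property (T). With either step rule, Algorithm 2 finds a solution of (2) or gives evidence that there is none, within $O(n^4\log\tau^{-1})$ arithmetic operations. For $\tau=2^{-L}$ the bound is $O(n^4L)$.*

*Proof.* An output $x$ is nonnegative and nonzero, and $Ax=Bz=0$.

Suppose that (2) is feasible, and let $x^*$ be a solution of (1) given by (T). As long as $J$ contains the support of $x^*$, Lemma 3 gives

$$\sum_{j\in J}c_jx_j^*=e^Tx^*+y^TAx^*=1. \tag{5}$$

All terms on the left are nonnegative, so $c_j\le1/x_j^*\le1/\tau$ on the support of $x^*$. No column of this support is therefore ever removed, and $J$ does not become empty. Hence a report of infeasibility is correct.

The evidence consists of the vectors $y$ at the at most $n$ rounds in which columns are removed. One checks that $1+a_j^Ty$ is positive for the columns then present and exceeds $1/\tau$ for those removed. By (5), these checks exclude the existence of $x^*$.

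A divisor changes only while it is at most $1/\tau$, and then by a factor of at most $\frac54$. Thus $\Phi\le n\ln\frac5{4\tau}$ at all times. Since $\Phi$ starts at $0$, Lemma 3 allows at most $16n\ln\frac5{4\tau}$ rescalings.

In each round, Gaussian elimination gives $P$ and $\eta$ in $O(n^3)$ operations. By Lemma 2, Algorithm 1 makes $O(n)$ updates, each costing $O(n^2)$. The total is $O(n^4\log\tau^{-1})$, and Lemma 1 gives the last claim. $\square$

Any lower bound $\tau\le\frac12$ on the positive coordinates of the basic solutions of (1) has property (T). If $\tau$ refers instead to solutions scaled to have largest coordinate 1, then $\tau/n$ has property (T). Under both conventions, Theorem 5.1 is within the bound $O(n^5\log\tau^{-1})$ of [7].

## 6 The original rescaling rule

The theorem in [7] is stated for a particular listing, Algorithm 3 there. We verify its bound by the usual cut argument [1, 10, 11]. We claim no simplification in this section, and nothing above depends on it.

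That algorithm works with the columns $d_ja_j$, $j\in J$, starting from $d=e$. It runs the line search update from a positive point of $\Delta$ and, with $v=u-z$, monitors

$$\delta_j=\min\Bigl\{1,\ \sum_i\max\{0,-v_i/v_j\}\Bigr\}\qquad(\delta_j=1\text{ if }v_j=0).$$

Once some $\delta_j\le\frac12$, it multiplies $d_j$ by $\delta_j$ for every $j$ with $\delta_j\le\theta$, where $\theta\in(\frac12,1)$ is fixed. It then removes the columns with $d_j<\tau$. It stops with a solution when it has a nonzero nonnegative null vector. It reports infeasibility when $\max_{j\in J}d_j<1$, when it has a positive row-space vector, or when the remaining columns are independent.

One correction is needed. After a removal, the listing resets $d$ to $e$ but leaves the columns scaled, so its output may solve only a scaled system. We omit this reset. As in [7], we charge $O(n)$ operations per update, which is accurate when $|K|=1$. We do not use the bound of $4n^2$ updates per call quoted in [7].

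**Proposition 6.1.** *Let $\tau\in(0,\frac12]$ have property (T). With the reset omitted and $|K|=1$, Algorithm 3 of [7] solves (2) or correctly reports infeasibility within $O(n^5\log\tau^{-1})$ arithmetic operations.*

*Proof.* If (2) is feasible, scale the solution given by (T) to a vector $x$ with largest coordinate 1. Its positive coordinates are still at least $\tau$. Suppose that $J$ contains its support and $x\le d$, as is true initially. The vector $(x_j/d_j)_{j\in J}$ lies in the unit cube and is orthogonal to $v$, so $x_j/d_j\le\delta_j$. Both properties therefore persist, and none of the three tests for infeasibility can succeed.

After $9n^3$ updates, (4) gives $\sum_i|z_i|\le\sqrt n\,\|z\|\le\frac1{3n}$. The negative entries of $v=u-z$ then have absolute sum at most $\frac1{3n}$, while its largest entry $v_j$ is at least $\frac2{3n}$. Hence $\delta_j\le\frac12$. So a round costs $O(n^4)$ operations, and unless it is the last it at least halves some $d_j$. Each column can be halved at most $1+\log_2\tau^{-1}$ times before it is removed, so there are $O(n\log\tau^{-1})$ rounds. $\square$
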